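# Minimax Error Bounds for Learning Euclidean Distances from Noisy Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding and Qi (2014) gave an error bound of order $n\log n/m$ for recovering a low-dimensional Euclidean distance matrix from $m$ uniformly sampled noisy distances. They asked whether it extends to the $k$-nearest-neighbor rule, which keeps the $k$ smallest noisy distances of each point. We show that it does not, for any estimator, even at noise levels where every configuration can be estimated consistently. We also find the rate that replaces it. For Gaussian noise of fixed variance and $k$ between a power of $\log n$ and $\exp(c\sqrt{\log n})$, the minimax mean squared error is, up to constants, $1/\log n$ times $k^{-2/3}$ in dimension two, $(k\log k)^{-1/2}$ in dimension three, and $k^{-1/2}$ in every higher dimension. We determine the transition to a second regime for larger $k$. The upper bound assumes nothing about the configuration except its dimension and diameter.

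## 1. Introduction

This paper determines how accurately a Euclidean distance matrix (EDM) can be recovered when each point reports only its smallest noisy distances. We first recall the known bound for uniform sampling and the question it left open. We then review related error bounds and summarize our contributions.

### 1.1 Uniform Sampling and the $k$-NN Rule

Let $x_1,\dots,x_n\in\mathbb R^r$ have distances $d_{ij}\le\omega$, and let $D=(d_{ij}^2)$. Ding and Qi (2014) consider measurements
$$y_{ij}=d_{ij}+\eta\xi_{ij},\tag{1}$$
with independent sub-Gaussian noise and $\eta<\omega$. Let $\Omega$ be the set of all pairs. When $m$ pairs are sampled uniformly, the main theorem of their Section 4 states that a convex estimator $D^*$ satisfies
$$\frac{\|D^*-D\|^2}{|\Omega|}\le C(\eta^2\omega^2+\omega^4)\,\frac{n\log n}{m}\tag{2}$$
with probability at least $1-2/n$. We have absorbed $r$ into $C$. No incoherence, density or general position is assumed.

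Their manifold learning experiments use the $k$-nearest-neighbor ($k$-NN) rule instead. As defined in their Section 2.3, this rule ranks the *noisy* distances. Their conclusion asks whether the error bound extends to it. Since $m\asymp nk$, the extension would be a bound of order $\log n/k$.

For very small noise there is a simple obstruction: two distant clusters share no observed pair. For Gaussian noise of fixed variance this obstruction disappears. Any two fixed sets of order $n$ points are then joined by at least $n^{1-o(1)}$ observed pairs with high probability. This is the case of interest here. The selected values in (1) are then typically negative and are best read as dissimilarity scores. Adding a known constant to all of them does not change the problem.

### 1.2 Error Bounds in Matrix Completion and Localization

The bound (2) builds on the matrix completion theory of Negahban and Wainwright (2012) and Klopp (2014). Liu and Weng (2024) removed the logarithm from several bounds of that kind. In this theory the choice of entries is independent of the noise.

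For local measurements, Javanmard and Montanari (2013) analyze a semidefinite program. Their points are uniform in a cube, pairs are selected by true distance, and the errors are bounded and adversarial. Arias-Castro, Javanmard and Pelletier (2020) and Arias-Castro and Vishwanath (2023) prove perturbation bounds whose constants depend on how far the points are from lying in a hyperplane. The underlying difficulty, that a point can be reflected across nearly collinear neighbors, is known as flip ambiguity (Moore et al., 2004). Huang, Jiradilok and Mossel (2026a,b) estimate latent distances from distance-dependent observations, assuming lower bounds on the mass of small balls.

We know of no earlier minimax rate under the $k$-NN rule for the unrestricted class of configurations in (2).

### 1.3 Main Contributions

Let $\Phi$ be the standard normal distribution function, and define $\beta$ and $k_*$ by
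$$\Phi(-\beta)=k/n,\qquad k_*=n\,\Phi(-\beta-\omega/\eta).$$
Roughly, $k_*$ is the number of neighbors that a point in one tight cluster finds in a second one at distance $\omega$. Put
$$\phi_2(k)=k^{-2/3},\qquad \phi_3(k)=(k\log k)^{-1/2},\qquad \phi_r(k)=k^{-1/2}\quad(r\ge4).$$
Our results concern the rate
$$\frac{\omega^2\eta^2}{\log n}\,\min\Big\{\phi_r(k),\frac1{k_*}\Big\}.\tag{3}$$

(i) **A lower bound for all estimators.** With Gaussian noise, the minimax risk is at least a constant times (3) whenever $\eta\le\omega$ and $\log n\le k\le n^{0.99}$ (Theorem 1). This answers the question of Ding and Qi in the negative.

(ii) **A matching upper bound.** The rate (3) is attained, up to a constant depending only on $r$, when $k$ lies between a power of $\log n$ and a small power of $n$, and $1\le\omega/\eta\le c\sqrt{\log n}$ (Theorem 6). The estimator uses exhaustive search. Its purpose is to show that the lower bound is exact.

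The statistical tools are classical: the hypercube method of Assouad (1983) and the local entropy method of Le Cam (1973) and Birgé (1983). Comparing vertices through their rows, and averaging over similar vertices, are ideas from the study of graphons (Lovász and Szegedy, 2010; Gao, Lu and Zhou, 2015; Zhang, Levina and Zhu, 2017). The new ingredients are the example of Section 3 and the geometric estimates in Lemmas 2 and 3 and Proposition 5.

### 1.4 Organization and Notation

Section 2 sets up the problem. Sections 3 and 4 state the lower and upper bounds, and Section 5 concludes. All proofs are in the appendices.

**Notation.** We write $|\cdot|$ for Euclidean length or cardinality, and $\|\cdot\|$ for the Frobenius norm. A *distance matrix* $d$ has unsquared entries. The dimension $r\ge2$ is fixed, and $n$ is sufficiently large in terms of $r$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $r$ unless stated otherwise. A *dyadic* number is an integer power of $2$.

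## 2. Background

### 2.1 The Observation Model

The variables $\xi_{ij}=\xi_{ji}$, $i<j$, in (1) are independent standard normal. The pair $\{i,j\}$ and its value are observed when $y_{ij}$ is among the $k$ smallest off-diagonal entries of row $i$ or of row $j$. Thus $nk/2\le m\le nk$. The minimax risk is
$$R^*=\inf_{\widehat D}\ \sup_{x_1,\dots,x_n}\ \mathbb E\,\frac{\|\widehat D-D\|^2}{|\Omega|},$$
where the supremum is over configurations in $\mathbb R^r$ of diameter at most $\omega$. The estimator knows $k,r,\eta$ and $\omega$.

### 2.2 The Natural Unit of Length

For $k\le n^{0.99}$ we have $c\log n\le\beta^2\le2\log n$. In the example and the proofs we measure length in units of $\eta/\beta$. The noise level is then $\beta$, and the diameter bound is
$$\Lambda=\beta\omega/\eta.$$
In these units, (3) is of order $\Lambda^2\min\{\phi_r(k),1/k_*\}$.

Set $z_{ij}=y_{ij}+\beta^2$ and $F(u)=\Phi(-\beta+u/\beta)$. Then
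$$\mathbb P(z_{ij}\le\tau)=F(\tau-d_{ij}),\qquad F(0)=k/n,\qquad F(-\Lambda)=k_*/n.$$
The Mills ratio bounds $s\le\Phi'(s)/\Phi(-s)\le s+1$, valid for $s\ge0$, give
$$1-\frac u{\beta^2}\le(\log F)'(u)\le1-\frac u{\beta^2}+\frac1\beta\qquad(u\le\beta^2).\tag{4}$$
In particular, $1/2\le(\log F)'\le2$ on $[-\beta^2/2,\beta^2/2]$, and $k/k_*\ge e^\Lambda$.

### 2.3 The Rate Functions

For $0<t\le1$, let
$$\psi_2(t)=t^3,\qquad\psi_3(t)=t^4\log(e/t),\qquad\psi_r(t)=t^4\quad(r\ge4).$$
Direct calculation gives, for $\kappa\ge3$,
$$\psi_r(t)\asymp t^4\sum_{\substack{s\text{ dyadic}\\ t\le s\le1}}s^{r-3},\qquad \kappa\,\psi_r\big(\sqrt{\phi_r(\kappa)}\big)\asymp1.\tag{5}$$
The function $\psi_r(t)/t^3$ is nondecreasing. Also $\phi_r(\kappa)$ decreases and $\kappa\phi_r(\kappa)$ increases, so
$$\phi_r(\kappa)\le\phi_r(k)(1+k/\kappa)\qquad(k,\kappa\ge3).\tag{6}$$

## 3. A Lower Bound Under the $k$-NN Rule

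### 3.1 Description of the Example

Let $N=\lceil n/2\rceil$. Take distinct points $u_1,\dots,u_N$ from a grid of mesh $\asymp n^{-1/(r-1)}$, inside a cube of diameter one that contains the origin of $\mathbb R^{r-1}$. Then
$$\#\{j\ne i:|u_i-u_j|\le s\}\le Cns^{r-1}\qquad(s>0).\tag{7}$$
For $0<t\le1/2$ and $\sigma\in\{-1,1\}^N$, set
$$x_i=(u_i,\sigma_it)\quad(i\le N),\qquad x_j=(0,\Lambda-2)\quad(j>N).\tag{8}$$
Half of the points form a thin sheet. The other half form a distant cluster facing it.

**Theorem 1.** *Suppose that $0<\eta\le\omega$ and $\log n\le k\le n^{0.99}$. Then*
$$R^*\ge c\,\frac{\omega^2\eta^2}{\log n}\min\Big\{\phi_r(k),\frac1{k_*}\Big\}.$$
*If $\omega\ge6\eta\sqrt{\log n}$, then $R^*\ge c\,\omega^4$.*

### 3.2 Interpretation

Changing $\sigma_i$ changes the squared distances from $x_i$ to the distant cluster by about $\Lambda t$. Uniform sampling would spend half of the measurements of $x_i$ on those distances. The $k$-NN rule spends about $k_*$.

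The remaining measurements stay in the sheet. There, the distance to a point at horizontal separation $s$ changes by about $\min\{t,t^2/s\}$, and the mean square of this change is of order $\psi_r(t)$. The main contribution comes from $s\approx t$ when $r=2$, from every scale equally when $r=3$, and from $s\approx1$ when $r\ge4$. This explains the three rates.

An estimator can be truncated to $[0,\omega^2]$, so (2) would imply $R^*\le C\omega^4\log n/k$. For fixed $\omega/\eta$, Theorem 1 exceeds this by a factor of order at least
$$\min\{k^{1/3},e^\Lambda\}/\log^2n,$$
where $\Lambda\ge c\sqrt{\log n}$. Hence (2) fails for every estimator once $k/\log^6n\to\infty$ with $k\le n^{0.99}$. For $r\ge4$, the condition $k/\log^4n\to\infty$ suffices.

## 4. A Matching Error Bound

We now show that (8) is a hardest example. The first step is a fact about distance functions that holds for every distribution of the points.

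**Lemma 2.** *Let $\mu$ be a finitely supported probability measure on $\mathbb R^r$. Put $f_x=|x-\cdot|$ and $\rho(x,x')=\|f_x-f_{x'}\|_{L^2(\mu)}$. Every finite set of $\rho$-diameter at most $\epsilon$ can be partitioned into at most $C$ sets of $\rho$-diameter at most $\epsilon/2$. The constant does not depend on $\mu$.*

Unsquared distance matrices need not have low rank. Lemma 2 nevertheless bounds their local entropy by a multiple of the number of points, at all scales that we need.

**Lemma 3.** *Let $\mathcal M$ be the set of distance matrices of $N$ points in $\mathbb R^r$ with diameter at most $R$. Let $d\in\mathcal M$, $\epsilon>0$ and $0<\delta<1$. The set $\{d'\in\mathcal M:\|d'-d\|\le\epsilon N\}$ can be partitioned into at most*
$$\exp\big(C_\delta N+C_\delta(R/\epsilon)^{r+1}\big)$$
*sets of diameter at most $\delta\epsilon N$, where $C_\delta$ depends only on $r$ and $\delta$.*

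This yields an estimation bound with no logarithmic factor.

**Proposition 4.** *For each pair among $N$ points, let an interval $I_{ij}\subset[0,R]$, a function $w_{ij}:I_{ij}\to[0,1]$ and a number $p_{ij}\ge p>0$ be given. Assume that $w_{ij}/p_{ij}$ and $-w_{ij}'/p_{ij}$ take values in $[1/C_0,C_0]$, and that $(R^2Np)^{r+1}\le N^2$.*

*Let $d\in\mathcal M$ be unknown with $d_{ij}\in I_{ij}$, and let $A_{ij}$, $i<j$, be independent Bernoulli variables with means $w_{ij}(d_{ij})$. There is an estimator $\widehat d$ such that, for each $\lambda\ge0$, with probability at least $1-e^{-\lambda}$,*
$$\|\widehat d-d\|^2\le C(N+\lambda)/p.$$
*On the same event, the bound holds after any alteration of at most $N$ of the $A_{ij}$. Here $C$ depends on $r$ and $C_0$.*

The next result produces the exponents. Two configurations with similar distances can differ by a bending that is too large for our purpose. What can be controlled at the right rate is the spread, in one configuration, of points that nearly coincide in the other.

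**Proposition 5.** *Let $(x_i)$ and $(x_i')$ be configurations of $N$ points in $\mathbb R^r$, each of diameter at most one, with distance matrices $d$ and $d'$. Let $\kappa\ge3$. Suppose that every nonempty index set $S$, with $a=|S|/N$, satisfies*
$$\sum_{i,j\in S}(d_{ij}-d_{ij}')^2\le C_0N^2\,\frac{a\log(e/a)}{\kappa}.\tag{9}$$
*Partition the indices into groups $G$ whose diameters in the configuration $(x_i')$ are at most $\kappa^{-1/2}$. Let $\bar x_G$ be the mean of the $x_i$ over $G$. Then*
$$\sum_G\sum_{i\in G}|x_i-\bar x_G|^2\le CN\phi_r(\kappa),$$
*where $C$ depends on $r$ and $C_0$.*

Our estimator first finds clusters of diameter at most one. Inside each cluster it fits a configuration satisfying (9) and forms the groups of Proposition 5. It then estimates one distance for each pair of groups. A single point may have no distant neighbor, but two large groups are joined by many observed pairs. When $k_*$ is large, a last application of Proposition 4 refines the result.

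**Theorem 6.** *Let $c_0=1/(100r)$. Suppose that*
$$(\log n)^{3r+12}\le k\le n^{c_0},\qquad 1\le\omega/\eta\le c_0\sqrt{\log n}.$$
*Then*
$$R^*\asymp\frac{\omega^2\eta^2}{\log n}\min\Big\{\phi_r(k),\frac1{k_*}\Big\}.$$

For fixed $\omega/\eta$, (4) gives $k_*\asymp ke^{-\Lambda}$, with constants depending on that ratio. The two terms therefore cross at $\log k\sim3\Lambda$ in the plane and at $\log k\sim2\Lambda$ in higher dimensions. Beyond the crossing the rate is $\omega^2\eta^2e^\Lambda/(k\log n)$, and $e^\Lambda$ exceeds every power of $\log n$. At the upper end of both ranges in Theorem 6, estimation is still consistent, but $R^*$ exceeds the right side of (2) by a power of $n$.

For larger $k$, the lower bound remains accurate within one logarithm.

**Proposition 7.** *Fix $\omega/\eta\ge1$, and let $n$ be large in terms of this ratio and $r$. If $\log^2n\le k\le n^{0.99}$, then $R^*\le C\omega^2\eta^2/k_*$.*

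## 5. Conclusions

The error bound for uniform sampling does not extend to the $k$-NN rule, even when the noise connects all parts of the configuration. The obstruction is a thin sheet facing a distant cluster. In the range of Theorem 6, no other configuration is harder by more than a constant factor.

We have not shown that the rate (3) can be attained in polynomial time, or by a convex model. The exact order of the risk for $k$ close to $\log n$ also remains open.

## Appendix A. Proof of Theorem 1

Suppose first that $\omega\ge6\eta\sqrt{\log n}$. Place half of the points at each of two locations, at distance either $\omega/2$ or $\omega$, and use the same noise in both cases. With probability $1-o(1)$, all $y_{ij}$ between the two halves are positive and every row has at least $k$ negative entries. The two data sets then coincide. Hence $R^*\ge c\omega^4$, which implies both assertions.

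Now let $\omega<6\eta\sqrt{\log n}$, so that $\beta\le\Lambda\le C\beta^2$. In (8), distances within each half are at most $2$, and distances between the halves lie in $[\Lambda-3,\Lambda]$.

*Reduction to independent observations.* By (4), the expected number of entries $z_{ij}<8$ in any row is at least $nF(6)/3\ge6k$. By Chernoff's inequality, every row has at least $k$ such entries, except with probability $ne^{-2k}\le1/n$. On that event the $k$-NN data are a fixed function of the independent variables $\min\{z_{ij},8\}$. So the total variation distance between two laws of the $k$-NN data exceeds that for these censored variables by at most $2/n$.

*Information in one pair.* Let $Q_d$ be the law of $\min\{z_{ij},8\}$ when $d_{ij}=d\in[0,\Lambda]$, and put $v=8-d$. Since $F''(u)/F'(u)=1-u/\beta^2$, its Fisher information is
$$\int_{-\infty}^{v}(1-u/\beta^2)^2\,dF(u)+\frac{F'(v)^2}{1-F(v)}\le CF(v).$$
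The inequality uses $|v|\le C\beta^2$, $F(v)\le1/2$, and the consequences $F'(v)\le CF(v)$ and $F(v-s)\le e^{-s/2}F(v)$, $s\ge0$, of (4). The squared Hellinger distance therefore satisfies
$$H^2(Q_d,Q_{d'})\le C(d-d')^2F(8-\min\{d,d'\}).$$
The last factor is at most $Ck/n$ inside the sheet. Between the halves it is at most $F(11-\Lambda)\le Ck_*/n$.

*Changing one sign.* Flip $\sigma_i$, and write $s_j=|u_i-u_j|$. The distance to another point $j$ of the sheet changes by
$$\sqrt{s_j^2+4t^2}-s_j\le2\min\{t,t^2/s_j\}.$$
By (7) and (5), the squares of these changes sum to at most $Cn\psi_r(t)$. Each distance to the other half changes by at most $2t$. The squared Hellinger distance between the two product laws is thus at most
$$C\big(k\psi_r(t)+k_*t^2\big).$$

Take $t^2=c_1\min\{\phi_r(k),1/k_*\}$ with $c_1$ small. By (5) and the monotonicity of $\psi_r(t)/t^3$, the two laws of the $k$-NN data are then within total variation distance $1/2$.

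For $i\le N<j$, the entry $D_{ij}$ depends only on $\sigma_i$, and its two values differ by $4(\Lambda-2)t$. Under the uniform prior on $\sigma$, every estimator therefore has mean squared error at least $c\Lambda^2t^2$ on this entry. Summing over these $\asymp n^2$ entries proves the theorem. ∎

## Appendix B. Proof of Lemma 2

Let $X$ be the set and $T$ its Euclidean diameter. We may assume $T>0$. Put $\delta=1/64$, and partition $X$ into at most $C$ pieces of Euclidean diameter at most $\delta T$. Fix a piece and a point $a$ in it. All norms below are in $L^2(\mu)$.

Some $a'\in X$ has $|a-a'|\ge T/2$. On the ball $B$ with center $a$ and radius $T/8$, we have $f_{a'}-f_a\ge T/4$. Hence $\mu(B)^{1/2}\le4\epsilon/T$, and every $x$ in the piece satisfies
$$\|(f_x-f_a)1_B\|\le4\delta\epsilon.$$

Define
$$\ell_x=\frac{f_x^2-f_a^2}{2f_a}1_{B^c}=(f_x-f_a)\Big(1+\frac{f_x-f_a}{2f_a}\Big)1_{B^c}.$$
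Off $B$ we have $|f_x-f_a|/(2f_a)\le4\delta$. It follows that
$$\|f_x-f_a-\ell_x\|\le8\delta\epsilon=\epsilon/8.$$

The function $f_x^2-f_a^2$ is affine. So the $\ell_x$ lie in a ball of radius $2\epsilon$ in a space of dimension at most $r+1$. Partition this ball into at most $C$ sets of diameter at most $\epsilon/4$. The corresponding subsets of the piece have $\rho$-diameter at most $\epsilon/2$. ∎

## Appendix C. Proof of Lemma 3

Fix a configuration realizing $d$. Partition its indices into $M\le C(1+R/\epsilon)^r$ classes of diameter at most $\epsilon$. Fix also a set $\mathcal Z$ of at most $C_\delta(1+R/\epsilon)^r$ points that approximates the ball of radius $R$ about the origin within $\delta\epsilon/8$.

Given a matrix in the set to be partitioned, realize it in that ball and round its points to $x_i'\in\mathcal Z$. Each entry changes by at most $\delta\epsilon/4$. Let $d'$ denote the rounded matrix, and put
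$$\epsilon_i^2=\frac1N\sum_j(d'_{ij}-d_{ij})^2,\qquad m_i=\lceil2\epsilon_i/\epsilon\rceil+1.$$
Since $\|d'-d\|\le2\epsilon N$, we have $\sum_im_i\le6N$. Record the following items.

1. The empirical measure $\mu$ of the $x_i'$. There are at most $2^{N+|\mathcal Z|}$ choices. Let $\rho$ be the associated pseudometric of Lemma 2.
2. For each class, the position $x'_{i_0}$ of an index $i_0$ that minimizes $\epsilon_i$ in the class. There are at most $|\mathcal Z|^M$ choices.
3. The sequence $(m_i)$. There are at most $2^{6N}$ choices.

If $i$ is in the class of $i_0$, the triangle inequality for rows gives
$$\rho(x_i',x_{i_0}')\le\epsilon_i+\epsilon+\epsilon_{i_0}\le m_i\epsilon.$$
Thus $x_i'$ lies in a $\rho$-ball of $\mathcal Z$ determined by the record. By iterating Lemma 2, fix a partition of that ball into at most $e^{C_\delta m_i}$ parts of $\rho$-diameter at most $\delta\epsilon/4$. For each $i$, record also the part containing $x_i'$. The total number of records obeys the stated bound.

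Suppose that two rounded configurations $(x_i')$ and $(x_i'')$ have the same record. Then $\rho(x_i',x_i'')\le\delta\epsilon/4$ for all $i$. Consider the mixed matrix $(|x_i''-x_j'|)$. Comparing rows shows that it is within $\delta\epsilon N/4$ of $(|x_i'-x_j'|)$. Comparing columns shows that it is within $\delta\epsilon N/4$ of $(|x_i''-x_j''|)$, because $(x_i'')$ also has empirical measure $\mu$. Adding the two rounding errors gives the diameter bound $\delta\epsilon N$. ∎

## Appendix D. Proof of Proposition 4

Map each admissible distance matrix $d'$ to the vector $(w_{ij}(d'_{ij})/p_{ij})_{i<j}$. This map is bi-Lipschitz, with constants depending only on $C_0$. Let $\Theta$ be its image, and let $\theta^*$ be the image of $d$. Put $s_0=\sqrt{N/p}$.

By Lemma 3 with a small fixed $\delta$, and the assumption on $R^2Np$, each subset of $\Theta$ of diameter at most $s$, where $s\ge s_0$, splits into $e^{CN}$ sets of diameter at most $s/2$. Let $\mathcal N$ be a maximal $s_0$-separated subset of $\Theta$. By iteration, any ball of radius $2^js_0$, $j\ge1$, contains at most $e^{CjN}$ points of $\mathcal N$.

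Let $Z=(A_{ij}/p_{ij})$, so that $\mathbb EZ=\theta^*$. The estimator selects a point of $\mathcal N$ closest to the possibly altered vector $Z$, and returns its distance matrix.

Choose $\theta_0\in\mathcal N$ within $s_0$ of $\theta^*$. Suppose that $\theta$ is selected, and put $s=|\theta-\theta_0|$. The alterations change $\langle Z,\theta-\theta_0\rangle$ by at most $C_0s_0^2$. Hence the unaltered vector satisfies
$$\langle Z-\theta^*,\theta-\theta_0\rangle\ge s^2/2-s_0s-C_0s_0^2\ge s^2/4$$
whenever $s\ge Cs_0$.

For fixed $\theta$, the left side is a sum of independent centered terms bounded by $C_0/p$, with total variance at most $C_0s^2/p$. By Bernstein's inequality, it reaches $s^2/4$ with probability at most $e^{-cps^2}$.

Sum over the shells $2^{j-1}s_0<s\le2^js_0$ with $j\ge J$. For $J$ above a constant, the total probability is at most
$$\sum_{j\ge J}\exp(CjN-c4^jN)\le\exp(-c'4^JN).$$
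Taking the least such $J$ with $c'4^JN\ge\lambda$ proves the claim. ∎

## Appendix E. Proof of Proposition 5

In a group $G$ with at least two elements, a uniformly random maximum matching has expected total squared length
$$\Big\lfloor\frac{|G|}2\Big\rfloor\frac2{|G|-1}\sum_{i\in G}|x_i-\bar x_G|^2\ \ge\ \sum_{i\in G}|x_i-\bar x_G|^2.$$
It therefore suffices to bound $\sum|x_{i'}-x_i|^2$ over any collection of disjoint pairs $(i,i')$, each contained in a group.

Sort the pairs of positive length into families. In one family, the vectors $v=x_{i'}-x_i$ satisfy $t<|v|\le2t$ for a dyadic $t\le1/2$, and $v/|v|$ is within $1/10$ of a fixed unit vector $\nu$. There are at most $C$ families for each $t$. Fix a nonempty family, let $S$ be its set of endpoints, and put $a=|S|/N$.

For two pairs $(i,i')$ and $(j,j')$ of the family, possibly equal, let $\Delta$ be the largest difference among $d_{ij},d_{i'j},d_{ij'},d_{i'j'}$. The corresponding four entries of $d'$ differ by at most $2\kappa^{-1/2}$. Summing over ordered choices of the two pairs and using (9), we get
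$$\sum\Delta^2\le CN^2a\log(e/a)/\kappa.\tag{10}$$

We next bound $\Delta$ from below. Put $v=x_{i'}-x_i$, $v'=x_{j'}-x_j$ and $u=x_j-x_i$. Let $s$ be the length of the component of $u$ orthogonal to $\nu$. We have
$$d_{ij}^2-d_{i'j}^2=2\langle v,u\rangle-|v|^2,\qquad d_{ij'}^2-d_{i'j'}^2=2\langle v,u+v'\rangle-|v|^2.$$
Both quantities are at most $\Delta(2|u|+6t)$ in absolute value.

**Case 1:** $|u|\le10(s+t)$. Subtract the two identities and use $\langle v,v'\rangle\ge t^2/2$. This gives $\Delta\ge ct^2/(s+t)$.

**Case 2:** $|u|>10(s+t)$. Then $|\langle v,u\rangle|\ge0.8|v||u|$ and $|v|\le0.2|u|$. The first identity gives $t|u|\le3\Delta|u|$, so $\Delta\ge t/3$.

In both cases $\Delta\ge ct^2/(s+t)$. Consequently
$$\Delta^2\ge ct^4\sum_{\substack{h\text{ dyadic}\\ t\le h\le1}}h^{-2}\,1\{s\le h\}.$$

For $h\le1$, the projections of the $x_i$ onto $\nu^\perp$ can be partitioned into $Ch^{1-r}$ sets of diameter at most $h$. By the Cauchy–Schwarz inequality, at least a fraction $ch^{r-1}$ of the ordered choices have $s\le h$. With (5), this gives
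$$\sum\Delta^2\ge ca^2N^2\psi_r(t).\tag{11}$$

Let $t_\kappa=\sqrt{\phi_r(\kappa)}$. For $t\ge t_\kappa$, (10) and (11) imply
$$a^{6/5}\le\frac{Ca}{\log(e/a)}\le\frac C{\kappa\psi_r(t)}\le C(t_\kappa/t)^3.$$
The family thus contributes at most $2aNt^2\le CNt_\kappa^2(t_\kappa/t)^{1/2}$ to the total squared length. These bounds sum to at most $CNt_\kappa^2$ over dyadic $t\ge t_\kappa$. The families with $t<t_\kappa$ together contribute at most $2Nt_\kappa^2$. ∎

## Appendix F. Proof of Theorem 6

The lower bound is Theorem 1. For the upper bound, note that the assumptions give
$$\sqrt{\log n}\le\beta\le\Lambda\le1.5c_0\log n.$$
All arguments of $F$ below therefore lie in the range where $1/2\le(\log F)'\le2$. In particular, $q=F(\Lambda+2)$ satisfies
$$nq\le ke^{2\Lambda+4}\le n^{1/(20r)}.\tag{12}$$
Put $p_0=F(-2)/5\asymp k/n$ and $g(s)=F(-2-s)/F(-2)$. On $[0,\Lambda]$,
$$e^{-2s}\le g(s)\le e^{-s/2},\qquad g/2\le-g'\le2g.\tag{13}$$
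If any step below cannot be carried out, the estimator returns zero.

### F.1 Thresholds and Sample Splitting

Let $\tau_i$ be the $k$th smallest $z_{ij}$ in row $i$. It is observed. Let $M_i(\tau)=\sum_{j\ne i}F(\tau-d_{ij})$. Then $M_i(-2)\le k/2$ and $M_i(\Lambda+2)\ge2k$. By Chernoff's inequality, with probability at least $1-1/n$, for all $i$ and all integers $\tau\in[-2,\Lambda+3]$,
$$-2<\tau_i\le\Lambda+2,\qquad\text{and}\qquad\tau_i\le\tau\ \Longrightarrow\ M_i(\tau)>k/2.\tag{14}$$
On this event every pair with $z_{ij}\le-2$ is observed.

Give each pair an independent uniform color in $\{1,\dots,5\}$. Let $z^\ell_{ij}=z_{ij}$ if the pair has color $\ell$ and $z_{ij}\le\Lambda+2$, and let $z_{ij}^\ell=\infty$ otherwise. Write $A^\ell_{ij}(\tau)=1\{z^\ell_{ij}\le\tau\}$, with zero diagonal, and $A^\ell=A^\ell(-2)$. Thus $\mathbb EA^\ell_{ij}=p_0g(d_{ij})$ for $i\ne j$.

The colors are slightly dependent, which we handle by coupling. Fix $\ell$ and a pair. Put $\pi=\mathbb P(z_{ij}\le\Lambda+2)\le q$ and $\alpha=(\ell-1)\pi/5$. Compare the conditional law of $z_{ij}^\ell$, given $z_{ij}^1,\dots,z_{ij}^{\ell-1}$, with its marginal law.

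- With probability $\alpha$, an earlier value is finite, and the total variation distance is $\pi/5$.
- Otherwise, the distance is $(\pi/5)\alpha/(1-\alpha)$.

The average distance is at most $q^2$. Couple the two laws optimally, independently over pairs. This gives an array $\widetilde z^\ell$ that has the law of $z^\ell$ and is independent of $z^1,\dots,z^{\ell-1}$. Each pair is *exceptional*, meaning $\widetilde z^\ell_{ij}\ne z^\ell_{ij}$, independently with probability at most $q^2$.

By (12), with probability $1-O(1/n)$, for each color,
$$\text{there are at most }n^{0.2}\text{ exceptional pairs, and at most two at each point.}\tag{15}$$
Below, concentration is always applied to $\widetilde z^\ell$, conditionally on the earlier colors. The conclusions are transferred to $z^\ell$ by (15).

### F.2 Clusters

For index sets $V,V'$, let $\Gamma(V,V')$ be the average of $\min\{d_{ij},1\}$ over $V\times V'$. It satisfies the triangle inequality. We identify an index with a singleton. Define
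$$\widehat\Gamma^\ell(V,V')=1-\frac1{p_0|V||V'|}\sum_{i\in V,\,j\in V'}A^\ell_{ij}.$$
Put $\epsilon=1/2500$ and $N_0=\lceil\log^2n/p_0\rceil$. By (13),
$$\tfrac13\min\{s,1\}\le1-g(s)\le2\min\{s,1\}.$$

For two sets of size $N_0$, Bernstein's inequality bounds the probability of a deviation of $\epsilon/2$ from the mean by $2\exp(-cN_0\log^2n)$. There are at most $n^{2N_0}$ choices of the sets. Diagonal and exceptional pairs contribute $o(1)$. Hence, with probability $1-O(1/n)$,
$$\Gamma/3-\epsilon\le\widehat\Gamma^1\le2\Gamma+\epsilon\tag{16}$$
for all pairs of sets of size $N_0$.

Call such a set $V$ *tight* if $\widehat\Gamma^1(V,V)\le3\epsilon$. Every such set of diameter at most $\epsilon$ is tight. Every tight set has $\Gamma(V,V)\le12\epsilon$, so it contains an index $c_V$ with $\Gamma(c_V,V)\le12\epsilon$.

Choose a maximal family $\mathcal V$ of tight sets whose distinct members satisfy $\widehat\Gamma^1(V,V')>51\epsilon$. Then $\Gamma(V,V')>25\epsilon$. The points $x_{c_V}$ are therefore $\epsilon$-separated, and $|\mathcal V|\le C\Lambda^r$.

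Condition on color 1. With probability $1-O(1/n)$, the inequalities (16) also hold for $\widehat\Gamma^2(i,V)$, for all $i$ and all $V\in\mathcal V$, since each deviation has probability at most $2\exp(-c\log^2n)$. Assign $i$ to the first $V\in\mathcal V$ with $\widehat\Gamma^2(i,V)\le400\epsilon$, and discard $i$ if there is none. The indices assigned to one $V$ form a *cluster*.

An assigned index satisfies $\Gamma(i,c_V)\le1215\epsilon<1/2$. So every cluster has diameter at most one.

Suppose that $i$ belongs to a set $V'$ of size $N_0$ and diameter at most $\epsilon$. By maximality, some $V\in\mathcal V$ has $\widehat\Gamma^1(V,V')\le51\epsilon$. Then $\Gamma(i,V)\le157\epsilon$ and $\widehat\Gamma^2(i,V)\le315\epsilon$, so $i$ is assigned. Covering the configuration by $C\Lambda^r$ sets of diameter $\epsilon$ shows that the number of discarded indices is at most
$$C\Lambda^rN_0\le Cn\Lambda^r\log^2n/k.\tag{17}$$

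### F.3 Groups

For each nonempty cluster $U$, put
$$\tau_U=\Big\lfloor\min_{i\in U}\tau_i\Big\rfloor,\qquad p_U=F(\tau_U),\qquad\kappa_U=|U|p_U.$$
The graph $A^3(\tau_U)$ is observed inside $U$. If $i$ attains the minimum, (14) gives
$$k/2<M_i(\tau_U+1)\le Cp_U\sum_je^{-d_{ij}/2}.$$
The point $x_i$ is within $1/2$ of the corresponding center $x_{c_V}$, and the centers are $\epsilon$-separated. Summing first over clusters and then over $j$, we obtain
$$\sum_U\frac1{p_U}\le\frac{Cn}k.\tag{18}$$
Discard the clusters with $\kappa_U<3$. By (18), they contain at most $Cn/k$ indices.

The vector $(\tau_U)$ depends on all five colors. However, on (14) and given colors 1 and 2, it has at most $(\Lambda+5)^{C\Lambda^r}=\exp((\log n)^{O(1)})$ possible values. For each fixed value, the remaining concentration bounds fail with probability at most $\exp(-cn^{0.1})$. A union bound therefore lets us treat $(\tau_U)$ as fixed.

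Let $U$ be a remaining cluster. For every $S\subset U$ with $|S|\ge1/p_U$, apply Proposition 4 to $A^3(\tau_U)$ on $S$, with
$$I_{ij}=[0,1],\quad w_{ij}(s)=F(\tau_U-s)/5,\quad p_{ij}=p=p_U,\quad\lambda=2|S|\log\frac{e|U|}{|S|}.$$
Its size condition holds by (12), because $|S|p_U\le nq$ and $|S|\ge1/q$. By (15), at most $|S|$ entries are altered. There are at most $(e|U|/s)^s$ subsets of size $s$, so the total failure probability for $U$ is at most $\sum_{s\ge1/q}e^{-s}$. The resulting estimates $\widehat d^S$ all satisfy
$$\|\widehat d^S-d_{S\times S}\|^2\le\frac{C|S|}{p_U}\log\frac{e|U|}{|S|}.$$

Choose any configuration $(x_i')_{i\in U}$ in $\mathbb R^r$, of diameter at most one, whose distance matrix satisfies all these inequalities in place of $d$. The true configuration shows that one exists. By the triangle inequality, (9) holds with $N=|U|$ and $\kappa=\kappa_U$ whenever $|S|\ge1/p_U$. For smaller $S$ it holds because its left side is at most $|S|^2\le|S|/p_U$.

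Partition $U$ into at most $C\kappa_U^{r/2}$ *groups* of diameter at most $\kappa_U^{-1/2}$ in the configuration $(x_i')$. Proposition 5, (6) and (18) give
$$\sum_G\sum_{i\in G}|x_i-\bar x_G|^2\le C\phi_r(k)\sum_U\Big(|U|+\frac k{p_U}\Big)\le Cn\phi_r(k).\tag{19}$$

By (12), there are at most $n^{0.03}$ groups in all. Discard those with fewer than $n^{0.9}$ elements, which removes at most $n/k$ indices. Let $W$ be the set of remaining indices. Then $n-|W|$ obeys the bound (17), and in particular $|W|\ge n/2$.

### F.4 Distances Between Groups

For distinct remaining groups $G,H$, define $d_{GH}$ by letting $g(d_{GH})$ be the average of $g(d_{ij})$ over $G\times H$. In the coupled graph of color 4, the number of edges between $G$ and $H$ has mean
$$p_0|G||H|\,g(d_{GH})\ge n^{0.7}.$$
Its relative deviation is at most $n^{-0.3}$, except with probability $2\exp(-n^{0.1}/3)$. Exceptional pairs add a relative error of at most $n^{-0.5}$.

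Choose $\widetilde d_{GH}\in[0,\Lambda]$ so that $p_0|G||H|g(\widetilde d_{GH})$ is closest to the observed count in $A^4$. By (13),
$$|\widetilde d_{GH}-d_{GH}|\le Cn^{-0.3}.$$

The distances $d_{ij}$ over $G\times H$ span an interval of length at most two. It contains $d_{GH}$ and their mean $\bar d$, and $|g'|$ varies on it by a bounded factor. Since a mean minimizes the sum of squared deviations,
$$\sum_{G\times H}\big(g(d_{ij})-g(d_{GH})\big)^2\le\sum_{G\times H}\big(g(d_{ij})-g(\bar d)\big)^2.$$
Comparing $\bar d$ with the constant $|\bar x_G-\bar x_H|$ in the same way, we get
$$\sum_{G\times H}(d_{ij}-d_{GH})^2\le C\sum_{G\times H}(d_{ij}-\bar d)^2\le C\sum_{G\times H}\big(|x_i-\bar x_G|^2+|x_j-\bar x_H|^2\big).$$

Set $\widetilde d_{ij}=\widetilde d_{GH}$ on $G\times H$, and $\widetilde d_{ij}=0$ within each group. With (19), this yields
$$\max_{i,j\in W}|\widetilde d_{ij}-d_{ij}|\le3,\qquad\sum_{i,j\in W}(\widetilde d_{ij}-d_{ij})^2\le Cn^2\phi_r(k).\tag{20}$$

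### F.5 The Final Estimate

If $\phi_r(k)\le1/k_*$, put $\widehat d=\widetilde d$. Otherwise apply Proposition 4 to $A^5$ on $W$, with $R=\Lambda$, $\lambda=n$ and
$$I_{ij}=[\widetilde d_{ij}-3,\widetilde d_{ij}+3]\cap[0,\Lambda],\quad w_{ij}=p_0g,\quad p_{ij}=p_0g(\widetilde d_{ij}),\quad p=p_0g(\Lambda)\asymp k_*/n.$$
Its hypotheses follow from (12), (13), (15), (20) and $|W|\ge n/2$. In either case,
$$\sum_{i,j\in W}(\widehat d_{ij}-d_{ij})^2\le Cn^2\min\{\phi_r(k),1/k_*\}.$$

Return $\widehat D_{ij}=\widehat d_{ij}^{\,2}$ on $W\times W$, and zero elsewhere. On $W\times W$ we have $|\widehat D_{ij}-D_{ij}|\le2\Lambda|\widehat d_{ij}-d_{ij}|$. Every entry has error at most $\Lambda^2$, and the total failure probability is $O(1/n)$. Using (17), we conclude that
$$\mathbb E\frac{\|\widehat D-D\|^2}{|\Omega|}\le C\Lambda^2\Big(\min\Big\{\phi_r(k),\frac1{k_*}\Big\}+\frac{\Lambda^{r+2}\log^2n}k\Big).$$

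The last fraction is at most $k^{-2/3}\le C\phi_r(k)$, since $k\ge(\log n)^{3r+12}$. It is also at most $\Lambda^{r+6}/k\le Ce^\Lambda/k\le C/k_*$, since $\Lambda^2\ge\log n$. Returning to the original units proves the theorem. ∎

## Appendix G. Proof of Proposition 7

As in (14), the graph $\{z_{ij}\le-2\}$ is observed except with probability $ne^{-k/6}$. Its edges are independent, with probabilities $w(d_{ij})=F(-2-d_{ij})$.

Maximize its likelihood over configurations of diameter at most $\Lambda+1$ that lie on the grid $n^{-5}\mathbb Z^r$ and have $x_1=0$. There are at most $e^{Cn\log n}$ of them. Translating and rounding the true configuration gives a candidate $d^0$, whose law is within $O(n^{-3})$ of the true law in total variation.

By (4), $|(\sqrt w)'|\ge c\sqrt{k_*/n}$ on $[0,\Lambda+1]$. Under $d^0$, the probability that a candidate $d'$ has likelihood at least that of $d^0$ is bounded by their Hellinger affinity. This is at most
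$$\exp\Big(-\frac12\sum_{i<j}\Big(\sqrt{w(d'_{ij})}-\sqrt{w(d^0_{ij})}\Big)^2\Big)\le\exp\Big(-\frac{ck_*}n\|d'-d^0\|^2\Big).$$
A union bound gives $\|\widehat d-d\|^2\le Cn^2\log n/k_*$ with probability $1-O(n^{-2})$. Squaring the entries gives a risk of at most $C\Lambda^2\log n/k_*$, which is $C\omega^2\eta^2/k_*$ in the original units. ∎
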